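# A Doubly Exponential Accuracy Threshold for Correcting Dependency Leakage with Black-Box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a learner must be retrained to estimate its loss on a new cluster, when samples of that cluster have leaked into the training fold. The binomial block bootstrap of Barnes and Dubrawski has variance inversely proportional to the number of training runs. We determine, up to an absolute factor, the best worst-case constant that any estimator can achieve in such a bound. The learner is a black box trained on $n$ samples, the loss lies in $[0,1]$, leakage is unidirectional with known probability $p$, and the folds may be arbitrarily large. For sufficiently small error $\varepsilon$, the optimal number of runs is $\Theta\big((\frac{1+p}{1-p})^{2n}\varepsilon^{-2}\big)$, even for adaptive estimators that reuse samples. This law takes effect only at doubly exponential accuracy. For fixed $p$ and large $n$, it holds when $\log\log(1/\varepsilon)\ge 2n\log n$. When $\varepsilon\le1/16$ and $\log\log(1/\varepsilon)=o(n/\log n)$, the optimum is instead $(1-p)^{-n}e^{o(n)}\varepsilon^{-2}$.

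## 1 Introduction

Leave-one-cluster-out cross-validation relies on a correct clustering. If some records of a held-out patient are assigned to the training fold, the learner can recognize that patient and its loss is underestimated. Barnes and Dubrawski [1] call this *dependency leakage*. In its unidirectional form [1, 2], the observed training and validation folds are

$$\hat{\mathcal T}\overset{iid}{\sim}Q=(1-p)P+pV,\qquad \hat{\mathcal V}\overset{iid}{\sim}V, \tag{1}$$

where $P$ and $V$ describe the training clusters and the held-out cluster. The goal is to estimate the loss of a learner $f$ trained on $n$ clean samples,

$$e_0=\mathbb E_{T\sim P^n}\,\mathbb E_{(x,y)\sim V}\,\ell\big(y,f(x\mid T)\big). \tag{2}$$

The binomial block bootstrap (B3) [1] adds further leakage, retrains the learner, and extrapolates to zero leakage. With infinite folds it is unbiased, and its variance after $R$ training runs is a constant divided by $R$. We ask how small this constant can be made.

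Put $\Gamma=(1+p)/(1-p)$. A standard signed estimator achieves a constant of order $\Gamma^{2n}$, and a short argument shows that no regularization of B3 does better. That argument treats the leaked samples in each run as freshly drawn. A general estimator has much more freedom, because a record keeps its status from run to run. The estimator can reuse records, compare overlapping training sets, and learn which records are clean.

Our main result is that this freedom is worth only a constant factor as $\varepsilon\to0$. We then show that it is worth an exponential factor until $\varepsilon$ is extraordinarily small. For fixed $p$ and large $n$, the worst-case number of runs needed for error $\varepsilon\le 1/16$ is as follows.

| Estimators | Accuracy | Training runs |
|---|---|---|
| B3, with any regularization | any | $\Omega(\Gamma^{2n}\varepsilon^{-2})$ |
| All | $\log\log(1/\varepsilon)\ge 2n\log n$ | $\Theta(\Gamma^{2n}\varepsilon^{-2})$ |
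| All | $\log\log(1/\varepsilon)=o(n/\log n)$ | $(1-p)^{-n}e^{o(n)}\varepsilon^{-2}$ |

The main lower bound hides the signal under random decoys attached to every subset of the training set, with each subset size masking the one below it. The upper bound in the last row removes such layers one at a time, and $O(\log\log(1/\varepsilon))$ rounds always suffice.

## 2 Evaluating learners on contaminated data

The closest work is [1], whose Theorem 3.2 gives the variance of B3, and its sequel [2]. The sequel gives conditions under which the loss is monotone and convex in the amount of leakage, and accelerates the regression step. Neither paper gives a lower bound on the number of runs. Limits of algorithm evaluation on clean data are studied in [3, 4]. Steinke and Steinke [5] prove query lower bounds for private evaluation of black-box statistics, where some evaluation must avoid every corrupted point.

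Signed corrections are standard for label noise and positive-unlabeled data [6, 7]. Both extrapolation and signed sampling are used in quantum error mitigation [8], where exponential lower bounds are known [9]. There the noise is redrawn in each run, as in our Section 3.2. Here the contamination persists across runs, which is the difficulty addressed in Section 3.3.

Our decoys have the form of a Hoeffding decomposition [10], and their analysis uses a Metropolis–Hastings step [11] as a coupling. Our upper bound uses minimum-norm balancing weights [12], analyzed by the scenario argument of Calafiore and Campi [13], together with the randomized debiasing of Blanchet and Glynn [14]. Replacing a hidden or signed distribution by a positive one that passes the same tests is also the idea behind dense model theorems [15] and the elimination of negative Monte Carlo weights [16].

## 3 The cost of correcting leakage

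We first treat estimators of the B3 type in Section 3.2. Section 3.3 extends the lower bound to all estimators at high accuracy, and Section 3.4 shows that high accuracy is necessary.

### 3.1 Problem Setup

Fix $n\ge1$, a known $p\in(0,1)$, and $0<\varepsilon\le1/16$. Write $q=1-p$ and $r=1/\Gamma$. Logarithms are natural, and implicit constants are absolute unless $p$ is declared fixed.

An *estimator* chooses a finite fold size $D=D(n,p,\varepsilon)$ and observes two independent folds as in Eq. 1. In each *run* it submits any training set, chosen adaptively, and receives the trained predictor. It has no other access to $f$. The learner may be stochastic, with fresh randomness in each run. All other computation is free.

Let $R^*(n,p,\varepsilon)$ be the least budget of runs with which some estimator achieves
$$\mathbb P(|\hat e_0-e_0|\le\varepsilon)\ge 9/10$$
for all $P,V,f$ and all losses with values in $[0,1]$. Our lower bounds use the chain rule for relative entropy and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

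A *signed sample* $(u,\omega)$ is drawn as follows. With probability $1/(1+p)$, take $u\sim Q$ and $\omega=\Gamma$. Otherwise take $u\sim V$ and $\omega=-\Gamma$. Then $\mathbb E[\omega F(u)]=\mathbb E_PF$ for bounded $F$.

**Lemma 3.1.** $R^*\le3\Gamma^{2n}\varepsilon^{-2}$.

*Proof.* Train on $n$ fresh signed samples, and let $L$ be the loss at a fresh validation sample. Then $\frac12+(L-\frac12)\prod_i\omega_i$ has mean $e_0$ and variance at most $\Gamma^{2n}/4$. Average $\lceil 5\Gamma^{2n}/(2\varepsilon^2)\rceil$ copies and apply Chebyshev's inequality. □

### 3.2 Estimators that discard sample identity

Call an estimator *count-based* if each run draws $j$ samples from $\hat{\mathcal V}$ and $n-j$ from $\hat{\mathcal T}$, uniformly with replacement, and the estimator sees only $j$ and the resulting loss. It may choose $j$ adaptively or at random. This class includes Algorithm 1 of [1] with any regularizer, and the estimators of [2].

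**Theorem 3.2.** *A count-based estimator with $D>1/p$ needs at least $\Gamma^{2n}/(2000\varepsilon^2)$ runs.*

*Proof.* Take $P,V$ with disjoint supports, all labels zero, and the absolute loss. Given $i$ leaked samples, the learner returns the constant predictor $1$ with probability
$$e_i^\pm=\tfrac14+\tfrac12r^i\pm2\varepsilon(-r)^i\in[\tfrac18,\tfrac78],$$
and returns $0$ otherwise. The two targets differ by $4\varepsilon$.

The leaked fraction $\hat p$ of $\hat{\mathcal T}$ satisfies $\mathbb P(\hat p\ge p)>1/4$ whenever $Dp>1$ [17]. Condition on such folds. Since $1-p(1+r)=r$, every run has
$$|\mathbb E(-r)^i|=r^j\,|1-\hat p(1+r)|^{n-j}\le r^n .$$
Each run therefore contributes relative entropy at most $\frac{64}{7}(4\varepsilon r^n)^2\le150\varepsilon^2r^{2n}$. The two error probabilities sum to at least $\frac14\big(1-\sqrt{75R\varepsilon^2r^{2n}}\big)$, and this must be at most $1/5$. □

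**Remark** For $\varepsilon\le p^2/4$, both vectors $e^\pm$ are decreasing and convex, so the shape constraints of [1, 2] do not avoid the bound.

**Remark** Unregularized B3 is exponentially worse still. Its weights $c_i$ recover the value at zero of every polynomial of degree at most $n$ from its values on $[p,1]$. Testing them on a Chebyshev polynomial, as in [18], gives $\sum_i|c_i|\ge\frac12\big(\frac{1+\sqrt p}{1-\sqrt p}\big)^n$. When the loss is a fair coin, the variance is thus at least $\frac1{16R}\big(\frac{1+\sqrt p}{1-\sqrt p}\big)^{2n}$.

### 3.3 Arbitrary estimators at high accuracy

We now remove the restriction to count-based estimators.

**Theorem 3.3.** *There is an absolute constant $C_1$ such that, for all $n\ge1$, $p\in(0,1)$ and $\varepsilon\le(2\Gamma)^{-(C_1n)^n}$,*
$$\frac{\Gamma^{2n}}{100\,\varepsilon^2}<R^*(n,p,\varepsilon)\le\frac{3\,\Gamma^{2n}}{\varepsilon^2}.$$
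*The lower bound holds even for deterministic learners that ignore the order of their samples.*

**Remark** Taking $\varepsilon=\Gamma^n/(10\sqrt R)$ and using the proof of Lemma 3.1, the minimax mean squared error after $R$ runs lies between $\Gamma^{2n}/(1000R)$ and $\Gamma^{2n}/(4R)$ for all sufficiently large $R$.

We construct a random instance. Let $U=\{1,\dots,N\}$, with all labels zero and the absolute loss. Declare each point *leaked* independently with probability $p$, and *clean* otherwise. Let $P$ and $V$ be uniform on the clean and leaked points, respectively. We let $N\to\infty$ with everything else fixed, so we may ignore the event that either set is empty.

**Lemma 3.4.** *The joint law of the folds and the statuses is within $o(1)$ in total variation of the following ideal law. Both folds are IID uniform on $U$. Given the folds, the points of $\hat{\mathcal V}$ are leaked, and every other point is leaked independently with probability $p$.*

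*Proof.* Let $N_V$ count the leaked points. When the $2D$ fold points are distinct, the likelihood ratio of the actual law to the ideal law is $(pN/N_V)^D\prod_{u\in\hat{\mathcal T}}NQ(u)$. Under the ideal law, the points are distinct with probability tending to one, and $N_V/N\to p$. The ratio therefore tends to one in probability. □

Let $\phi_u=1$ for clean points and $\phi_u=-r$ for leaked points. Under the ideal law, given the folds, these variables are independent with known means $\bar\phi_u=\pm r$. Set
$$R=\Big\lfloor\frac{\Gamma^{2n}}{100\varepsilon^2}\Big\rfloor,\qquad M=R^{1/(4(12n)^n)},\qquad A_k=M^{(12n)^k}\quad(0\le k\le n).$$
For a large enough $C_1$, the hypothesis on $\varepsilon$ gives
$$M\ge(48n\Gamma)^{2n+2}. \tag{3}$$
Define scales $s_0=5\varepsilon$ and $s_k=A_k/\sqrt R$ for $k\ge1$. Note that $s_0\le A_0/\sqrt R$ and $A_n=R^{1/4}$.

For each $S\subseteq U$ with $1\le|S|\le n$, let the *decoy* $a_S$ be an independent standard normal variable clipped to $[-\sqrt M,\sqrt M]$. Let $a_\emptyset=\pm1$ index two hypotheses. For $|T|\le n$, put
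$$h(T)=\sum_{S\subseteq T}s_{|S|}\,a_S\prod_{u\in T\setminus S}\phi_u . \tag{4}$$
Then $|h|\le2^n\sqrt M A_n/\sqrt R\le1$.

As part of the instance, draw an independent standard normal $Z_T$ for each $n$-element set $T$. On such a training set the learner returns the constant predictor $\mathbf 1\{h(T)+Z_T>0\}$. On any other input it returns $0$.

The signal is the term $S=\emptyset$, and each point of unknown status attenuates it by a factor $r$. An estimator can avoid this attenuation by reusing a clean set $S$, but then the same decoy $a_S$ enters all of those runs. To make this precise, we pass through a sequence of simpler experiments.

A *$k$-tester* knows the means $\bar\phi_u$, makes $R$ adaptive queries, and guesses $a_\emptyset$. A query is a pair $(T,w)$ with
$$|T|\le k,\qquad |w|\le r^{\,n-|T|}.$$
Its answer is $w\,h(T)+Z$, where $Z$ is a fresh standard normal variable.

**Lemma 3.5.** *Suppose Eq. 3 holds, and the $\phi_u\in[-1,1]$ are independent of each other and of the decoys, with $|\bar\phi_u|\le r$. For $1\le k\le n$, every $k$-tester can be replaced by a $(k-1)$-tester whose output law differs by at most $4M^{-1/2}$ in total variation under each hypothesis.*

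*Proof.* See Appendix A.1. □

*Proof of Theorem 3.3.* The upper bound is Lemma 3.1. For the lower bound, we first separate the targets. On a clean $n$-element set, $h(T)=\pm s_0+X_T$, where $X_T=\sum_{\emptyset\ne S\subseteq T}s_{|S|}a_S$. Given the statuses, the learner's outputs on disjoint clean sets are independent. Two random training sets are disjoint and free of repeats with probability $1-o(1)$. By Chebyshev's inequality, $e_0$ converges in probability to $\mu_\pm=\mathbb E\,\Phi(\pm s_0+X_T)$, where $\Phi$ is the normal distribution function. Since $|h|\le1$,
$$\mu_+-\mu_-\ge2s_0\Phi'(1)>2.4\,\varepsilon .$$

Suppose an estimator succeeds with $R$ runs. Comparing its output with $(\mu_++\mu_-)/2$ gives a test whose acceptance probabilities differ by at least $0.8-o(1)$. By Lemma 3.4, this also holds under the ideal law.

Given the folds, the test is an $n$-tester: it queries each new training set with $w=1$ and remembers the answer. Applying Lemma 3.5 $n$ times gives a $0$-tester and changes the difference of acceptance probabilities by at most $8nM^{-1/2}\le0.1$.

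A $0$-tester receives answers $\pm ws_0+Z$ with $|w|\le r^n$. The relative entropy between its two transcripts is at most $2Rr^{2n}s_0^2\le1/2$, so their total variation is at most $1/2$. Thus $0.8-o(1)\le0.6$, a contradiction. □

### 3.4 Arbitrary estimators at lower accuracy

The condition on $\varepsilon$ in Theorem 3.3 may look like an artifact of the proof. The next result shows that a doubly exponential condition is needed.

**Theorem 3.6.** *There is an absolute constant $C_2$ such that, for all $n\ge1$, $p\in(0,1)$ and $\varepsilon\le1/16$,*
$$\frac{q^{-n}}{20\,\varepsilon^2}\le R^*(n,p,\varepsilon)\le\frac{q^{-n}}{\varepsilon^2}\,(2n\Gamma)^{C_2\log\log(1/\varepsilon)}.$$

An *oracle* for a function $F$ returns, at any requested input, an independent unbiased estimate of $F$ with second moment at most $1$. In particular, $|F|\le1$. One run, evaluated at a fresh validation sample, is an oracle for the expected loss as a function of the training set. A measure in an argument of $F$ denotes integration over that argument.

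We use two lemmas. The first replaces $P$ in one coordinate by a distribution that we can sample without signs.

**Lemma 3.7.** *Let $\eta,\tau\in(0,1)$ and $\mathcal L=\log\big(2\Gamma q^{-n}/(\eta\tau)\big)$. Given an oracle for $F(u,z)$, where $z$ has $j\le n$ coordinates, one can construct a finitely supported probability measure $W$ such that*
$$\mathbb P\big(|F(P,z)-F(W,z)|>\eta\big)\le\tau .$$
*The probability is over $W$ and an independent $z\sim P^j$. The construction uses $O\big(q^{-n}\tau^{-1}(\Gamma^2\eta^{-2}\mathcal L)^3\big)$ calls.*

*Proof.* See Appendix A.2. □

The second lets us magnify the remaining error without being harmed by the exceptional values of $z$.

**Lemma 3.8.** *There are an absolute constant $K\ge1$ and a procedure with the following property. Given IID copies of any $Y$ with variance at most $1$, it uses $O(1)$ copies in expectation and returns $Y^*$ with $\mathbb E(Y^*)^2\le K^2$. If $|\mathbb EY|\le1$, then $\mathbb EY^*=\mathbb EY$.*

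*Proof.* See Appendix A.3. □

**Algorithm 1** $\mathrm{Estimate}(F,d,\delta)$, for an oracle $F$ with $d\le n$ arguments

1. If $\delta\ge1$, return $0$.
2. Set $\delta'=2\delta^{7/8}$, $\eta=\delta/(3Kn\delta')$ and $\tau=\delta/(9n)$.
3. For $i=1,\dots,d$:
   - Put $F_i(u,z)=F(W_1,\dots,W_{i-1},u,z)$, and obtain $W_i$ by applying Lemma 3.7 to $F_i$.
   - Let $Y(z)$ be $\eta^{-1}$ times the average of $\lceil4\Gamma^2/\eta^2\rceil$ independent terms $\omega\hat F_i(u,z)-\hat F_i(u',z)$. Here $(u,\omega)$ is a signed sample, $u'\sim W_i$, and hats denote oracle calls.
   - Apply Lemma 3.8 to $Y(z)$. Then $Y^*(z)/K$ is an oracle for a function $F_i^*(z)$.
   - Set $\theta_i=\mathrm{Estimate}(F_i^*,d-i,\delta')$.
4. Let $\theta_0$ be the average of $\lceil9/\delta^2\rceil$ calls at independent draws from $W_1\times\dots\times W_d$.
5. Return $\theta_0+K\eta\sum_{i=1}^d\theta_i$.

*Proof of Theorem 3.6.* We show by induction on $d$ that Algorithm 1 estimates $F(P^d)$ with expected absolute error at most $\delta$. This is immediate for $\delta\ge1$. Otherwise put $B_i(z)=F_i(P,z)-F_i(W_i,z)$. Telescoping gives
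$$F(P^d)=F(W_1,\dots,W_d)+\sum_{i=1}^dB_i(P^{d-i}).$$
The variable $Y(z)$ has mean $B_i(z)/\eta$ and variance at most $1$. Hence $K\eta F_i^*(z)=B_i(z)$ whenever $|B_i(z)|\le\eta$. Elsewhere the two sides differ by at most $K\eta+2\le3$. By Lemma 3.7 and induction, the expected error is at most
$$\delta/3+3n\tau+Kn\eta\delta'=\delta .$$

Next let $c(\delta)$ be $\delta^2$ times the worst-case expected number of calls, and put $\Lambda=2n\Gamma$. Since $\eta^{-1}=6Kn\delta^{-1/8}$, the applications of Lemma 3.7 use at most
$$q^{-n}\Lambda^{O(1)}\delta^{-7/4}\log^3(2/\delta)\le q^{-n}\Lambda^{O(1)}\delta^{-2}$$
calls. Conditionally on the past, each call to $F_i^*$ uses $O(\Gamma^2/\eta^2)\le\Lambda^{O(1)}(\delta'/\delta)^2$ calls to $F$ in expectation. Therefore
$$c(\delta)\le\Lambda^{O(1)}\big(q^{-n}+c(\delta')\big).$$
After $l$ levels the tolerance is $256(\delta/256)^{(7/8)^l}$. Starting from $\delta=\varepsilon/20$, it reaches $1$ within $O(\log\log(1/\varepsilon))$ levels. We abort the algorithm if it exceeds twenty times the resulting bound on its expected cost. It then uses a bounded number of samples, and Markov's inequality bounds its failure probability by $1/20+1/20$.

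For the lower bound, use the distributions of Lemma 3.4 and two stochastic learners. The first always returns a fair random bit as its constant predictor. The second does the same, except that its bit has mean $\frac12+3\varepsilon$ on sets of $n$ distinct clean points. The targets differ by $3\varepsilon-o(1)$.

Under the ideal law and the first learner, the runs reveal nothing about the statuses, so each run uses such a set with probability at most $q^n$. Each such run contributes relative entropy $-\frac12\log(1-36\varepsilon^2)\le24\varepsilon^2$ to the joint law of statuses and transcript. Pinsker's inequality now requires $\sqrt{12Rq^n\varepsilon^2}\ge0.8$. □

Theorems 3.3 and 3.6 together locate the threshold.

**Corollary 3.9.** *Fix $p\in(0,1)$ and let $n\to\infty$ with $\varepsilon_n\le1/16$. Then*
$$\frac1n\log\big(\varepsilon_n^2R^*(n,p,\varepsilon_n)\big)\longrightarrow\begin{cases}\log\dfrac1{1-p}&\text{if }\log\log(1/\varepsilon_n)=o(n/\log n),\\[2mm] 2\log\dfrac{1+p}{1-p}&\text{if }\log\log(1/\varepsilon_n)\ge2n\log n.\end{cases}$$

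**Remark** The Census experiment of [1] has $n=100$ and $p=0.1$, for which $q^{-n}\approx3.8\times10^4$ and $\Gamma^{2n}\approx2.7\times10^{17}$. These numbers compare only the exponential factors. The other factors in Algorithm 1 are large, and we do not propose it as a practical method.

## 4 Extensions

Theorem 3.3 extends to bidirectional leakage. Suppose $\hat{\mathcal V}$ is drawn from $Q'=p'P+(1-p')V$, where $p'$ is known, $p'\le p$ and $p+p'<1$. The theorem then holds with
$$\Gamma=\frac{1+p-p'}{1-p-p'}.$$

For the lower bound, the ideal law of Lemma 3.4 now makes each point of $\hat{\mathcal V}$ clean with probability $p'$. Give leaked points the value $\phi_u=-(1-p+p')/(1+p-p')\in[-1,0]$. Then $\bar\phi_u=\pm1/\Gamma$, and the rest of the proof is unchanged.

For the upper bound, use signed samples for $P=((1-p')Q-pQ')/(1-p-p')$. Since $V=((1-p)Q'-p'Q)/(1-p-p')$, the loss of each trained predictor can be estimated arbitrarily well from fresh samples without further runs.

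Our lower bounds also hold when $p$ is unknown, but the upper bounds need $p$. The pairs $(P,p)$ and $(Q,0)$ generate the same folds, which is the usual identifiability problem for mixtures [19].

Two questions remain open. We have not determined the exponent when $\log\log(1/\varepsilon)$ lies between $n/\log n$ and $2n\log n$. Our hard learners are also artificial, and particular families of learners may admit much cheaper corrections.

## 5 Conclusions

For black-box learners with bounded loss and known unidirectional leakage, the worst-case variance constant of B3 can be reduced to order $(\frac{1+p}{1-p})^{2n}$. No estimator can reduce it further as the number of runs tends to infinity. For fixed $p$ and large $n$, however, reusing samples saves an exponential factor throughout the range $\log\log(1/\varepsilon)=o(n/\log n)$. The change between the two regimes occurs at $\log\log(1/\varepsilon)=n^{1+o(1)}$.

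## A Proofs

### A.1 Proof of Lemma 3.5

For every $A\ge M$,
$$R(2nR+1)^ne^{-A/8}\le A^{-6}. \tag{5}$$
Indeed, $\log\big(R(2nR+1)^n\big)\le3n\log R=(12n)^{n+1}\log M$, while $\log A\le\sqrt A$ and, by Eq. 3, $\sqrt A\ge16(12n)^{n+1}$.

Now put $A=A_{k-1}$, so that $R\ge A^{48n}$. For $|T|\le k$, let $g(T)$ be the sum in Eq. 4 restricted to $|S|<k$. Then
$$|g|\le G:=A^2/\sqrt R,$$
and $g=h$ on sets of size less than $k$. Fix the hypothesis and the tester's random seed. We modify the experiment in four steps, and the resulting tester does not depend on the hypothesis.

**Step 1: absorb the largest decoys into the noise.** Remove the clipping from $a_T$ for $|T|=k$. Each of these variables is independent of the past when $T$ is first queried. The transcript therefore changes with probability at most $2Re^{-M/2}\le M^{-6}$.

Condition on $g$. Suppose a $k$-element set $T$ has been queried with weights $w_i$ and answers $O_i$, and is now queried with weight $w$. Put $\alpha=s_k^2\sum_iw_i^2$ and $\alpha'=\alpha+s_k^2w^2$. By Gaussian conditioning, the new answer is normal with mean and variance
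$$\frac{w\,s_k^2\sum_iw_iO_i+w\,g(T)}{1+\alpha},\qquad\frac{1+\alpha'}{1+\alpha}.$$
The tester can simulate it by a known affine transformation of $w'g(T)+Z$, where $w'=w/\sqrt{(1+\alpha)(1+\alpha')}$. Here $|w'|\le|w|$, and $s_k^2w'^2=\frac1{1+\alpha}-\frac1{1+\alpha'}$ telescopes.

After renaming the weights, we obtain an experiment $\mathsf E_0$ with answers $O_t=w_tg(T_t)+Z_t$. For every possible sequence of answers,
$$|w_t|\le r^{\,n-|T_t|},\qquad\sum_{t:\,T_t=T}w_t^2\le s_k^{-2}\quad\text{whenever }|T|=k. \tag{6}$$

**Step 2: redraw rarely used variables.** Let $\Delta=\lceil R/A^{18}\rceil\le2R/A^{18}$. A point is *heavy* at time $t$ if it occurs in at least $\Delta$ earlier queries, and *light* otherwise.

Let $\xi$ collect the variables $\phi_u$ and $a_S$ with $1\le|S|<k$. Their *supports* are $\{u\}$ and $S$. Let $I_t$ be the set of variables whose support lies in $T_t$ and contains a point that is light at time $t$.

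In experiment $\mathsf E_1$, the variables in $I_t$ are redrawn from their prior after answer $t$. We claim that the relative entropy of the answers in $\mathsf E_0$ from those in $\mathsf E_1$ is at most $1/A$.

The likelihood of the first $t$ answers in $\mathsf E_0$ is proportional to
$$L_t(\xi)=\exp\Big(-\tfrac12\sum_{i\le t}\big(O_i-w_ig(T_i;\xi)\big)^2\Big).$$
Let $\tilde\xi$ be an independent prior draw, and let $\xi'$ agree with $\tilde\xi$ on $I_t$ and with $\xi$ elsewhere. We first show that, in $\mathsf E_0$,
$$\mathbb P\Big(\log\frac{L_t(\xi)}{L_t(\xi')}>A^{-6}\Big)\le\frac{A^{-6}}R. \tag{7}$$

The log ratio equals $\sum_{i\le t}(d_iZ_i+d_i^2/2)$, where $d_i=w_i\big(g(T_i;\xi)-g(T_i;\xi')\big)$. A term vanishes unless $T_i$ contains a point of $T_t$ that is light at time $t$. There are at most $n\Delta$ such terms, so
$$\sum_id_i^2\le4G^2n\Delta\le8nA^{-14}\le A^{-13}.$$

The $d_i$ need not be predictable, because $I_t$ is chosen later. To handle this, number the points in order of first appearance. The set $T_t$ and its light subset are described by at most $n$ numbers in $\{1,\dots,nR\}$, each marked light or heavy. There are at most $(2nR+1)^n$ descriptions.

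Fix one description. Define $d_i$ by replacing the variables whose supports consist of listed points and include a point marked light. Stop the sum before $\sum_id_i^2$ would exceed $A^{-13}$. Now $d_i$ is determined by $\xi,\tilde\xi,Z_1,\dots,Z_{i-1}$, and the exponential martingale bound gives
$$\mathbb P\Big(\sum_{i\le t}d_iZ_i>A^{-6}/2\Big)\le e^{-A/8}.$$
A union bound over descriptions, together with Eq. 5, proves Eq. 7.

We now maintain two states, starting from a common prior draw $\xi^0=\zeta^0$. After answer $t$, propose fresh prior values for $I_t$. The state $\zeta$ always accepts them. The state $\xi$ accepts them with probability $\min\{1,L_t(\xi')/L_t(\xi^{t-1})\}$, where $\xi'$ is its proposed value.

Let $\mathbb P$ be the law of this process when answer $t$ is generated from $\xi^{t-1}$, and $\mathbb P'$ its law when answer $t$ is generated from $\zeta^{t-1}$. Under $\mathbb P'$ the answers are those of $\mathsf E_1$. Under $\mathbb P$, the update is a Metropolis step that preserves the posterior $\pi_t\propto\text{prior}\times L_t$. By induction, $(O_{\le t},\xi^t)$ has the same law as $(O_{\le t},\xi)$ in $\mathsf E_0$. The two processes differ only in how answers are generated, so
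$$\mathrm{KL}(\mathbb P\|\mathbb P')\le2G^2\sum_{t\le R}\mathbb P\big(g(T_t;\xi^{t-1})\ne g(T_t;\zeta^{t-1})\big). \tag{8}$$

It remains to show that the tester cannot seek out rejected proposals. Given $O_{\le j}$, let $\rho_j(\xi)$ be the probability of rejection at time $j$ from state $\xi$. Since $1-e^{-x}\le x$, Eq. 7 gives
$$\mathbb E\big(\rho_j(\xi^j)-A^{-6}\big)_+\le A^{-6}/R .$$

Given $O_{\le j}$, the states before and after the update both have law $\pi_j$. The probability of rejecting and ending in a set $E$ is $\int_E\rho_j\,d\pi_j$. Hence the conditional probability of rejection given $(O_{\le j},\xi^j)$ is $\rho_j(\xi^j)$. Given this pair, the later answers are independent of whether a rejection occurred.

Let $J_t$ contain, for each variable supported in $T_t$, the time of its latest proposal before $t$, if there was one. This set is determined by the answers, and $|J_t|\le2^{n+1}$. The two states can disagree at query $t$ only if a proposal at some time in $J_t$ was rejected. The $t$-th probability in Eq. 8 is therefore at most
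$$\sum_{j<t}\mathbb E\big[\mathbf 1\{j\in J_t\}\,\rho_j(\xi^j)\big]\le(2^{n+1}+1)A^{-6}.$$
Since $RG^2=A^4$, Eq. 8 is at most $2^{n+3}A^{-2}\le1/A$, as claimed.

**Step 3: average the redrawn variables.** In $\mathsf E_1$, a value used for a variable in $I_t$ is used in no other answer. Once the whole support of a variable is heavy, its remaining uses share one previously unused value. We may therefore generate $\mathsf E_1$ from one permanent prior draw $\xi$, substituting fresh values on $I_t$ at query $t$.

Let $H_t$ be the heavy part of $T_t$. The decoys have mean zero, so averaging $g(T_t)$ over the fresh values gives
$$\bar g_t=g(H_t;\xi)\prod_{u\in T_t\setminus H_t}\bar\phi_u .$$
Let $\mathsf E_2$ answer with $w_t\bar g_t+Z_t$. Given $\xi$ and the past, the answer in $\mathsf E_1$ has an additional centered term $X$ with $|X|\le2G\le1$. For an independent copy $X'$,
$$\mathrm{KL}(X+Z\,\|\,Z)\le\chi^2(X+Z\,\|\,Z)=\mathbb Ee^{XX'}-1\le\mathbb E(XX')^2\le16G^4 .$$
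The relative entropy of $\mathsf E_1$ from $\mathsf E_2$ is thus at most $16A^8/R\le1/A$.

**Step 4: discard queries with $k$ heavy points.** Let $\mathsf E_3$ agree with $\mathsf E_2$, except that it answers with pure noise when $|H_t|=k$. At most $nR/\Delta\le A^{19}$ points ever become heavy, so these queries involve at most $A^{19n}$ distinct sets. By Eq. 6, the relative entropy of $\mathsf E_2$ from $\mathsf E_3$ is at most
$$\tfrac12G^2A^{19n}s_k^{-2}=\tfrac12A^{4+19n}A_k^{-2}=\tfrac12A^{4-5n}\le1/A .$$

A $(k-1)$-tester can carry out $\mathsf E_3$. It queries $(\emptyset,0)$ when $|H_t|=k$. Otherwise it queries $H_t$ with weight $w_t\prod_{u\in T_t\setminus H_t}\bar\phi_u$, whose absolute value is at most $r^{\,n-|H_t|}$. By Pinsker's inequality, the four steps change the output law by at most $M^{-6}+3(2A)^{-1/2}\le4M^{-1/2}$. □

### A.2 Proof of Lemma 3.7

Take $m=\lceil C\Gamma^2\eta^{-2}\mathcal L\rceil$ for a large absolute constant $C$, and $J=\lceil2mq^{-n}/\tau\rceil$. Draw signed samples $(u_l,\omega_l)$ for $l\le m$ and independent $z_1,\dots,z_J\sim Q^j$. Estimate each $F(u_l,z_i)$ by a median of means $\tilde F_{li}$ based on $m$ calls. This takes $Jm^2$ calls, as required.

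Let $\mathcal C_i$ be the set of probability vectors $w\in\mathbb R^m$ satisfying
$$\Big|\sum_l(w_l-\omega_l/m)\,\tilde F_{li}\Big|\le\eta/2 .$$
Let $W$ have weights equal to the point of least Euclidean norm in $\bigcap_{i\le J}\mathcal C_i$. If the intersection is empty, use uniform weights.

For the analysis, draw one more independent $z_{J+1}$, with its estimates and its set $\mathcal C_{J+1}$. Each signed sample comes from the $P$ component of $Q$ with probability $1/\Gamma$. Call such samples clean. For large $C$, Hoeffding's inequality, the median-of-means bound and a union bound show that the following hold for all $i\le J+1$, except with probability $q^n\tau/2$:

1. $|\tilde F_{li}-F(u_l,z_i)|\le\eta/(16\Gamma)$ for all $l$.
2. $\frac1m\sum_l\omega_lF(u_l,z_i)$ is within $\eta/8$ of $F(P,z_i)$.
3. There are at least $m/(2\Gamma)$ clean samples, and their average of $F(u_l,z_i)$ is within $\eta/8$ of $F(P,z_i)$.

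Since $\sum_l|w_l-\omega_l/m|\le2\Gamma$, on this event the uniform weights on the clean samples lie in all $J+1$ sets. On the same event, $W\in\mathcal C_{J+1}$ implies $|F(P,z_{J+1})-F(W,z_{J+1})|\le\eta$.

Suppose the $J+1$ sets intersect, and let $w^*$ be their common point of least norm. The convex sets $\mathcal C_i\cap\{\|w\|<\|w^*\|\}$ lie in an affine space of dimension $m-1$ and have no common point. By Helly's theorem, some subfamily of at most $m$ of them has no common point. Omitting any index outside this subfamily leaves the minimizer unchanged.

The sets $\mathcal C_i$ are exchangeable. Hence the probability that they all intersect and $W\notin\mathcal C_{J+1}$ is at most $m/(J+1)\le q^n\tau/2$. The failure probability for $z\sim Q^j$ is therefore at most $q^n\tau$, and the lemma follows from $P^j\le q^{-n}Q^j$. □

### A.3 Proof of Lemma 3.8

Let $\mu=\mathbb EY$ and $t=\mathbb P(|Y|\le3)$. Chebyshev's inequality gives $(1+\mu^2)t\le17$ always, and $t\ge3/4$ when $|\mu|\le1$. Fix a twice continuously differentiable function $\psi$ on $[0,1]$ with $\psi(x)=1/x$ for $x\ge3/4$.

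We first estimate $\psi(t)$ without bias, following [14]. Independent copies of $Y$ give Bernoulli variables $\beta_1,\beta_2,\dots$ with mean $t$. For $l\ge1$, let $b_l$ and $b_l'$ be the averages of the two halves of $\beta_1,\dots,\beta_{2^l}$, and put
$$\gamma_l=\psi\Big(\frac{b_l+b_l'}2\Big)-\frac{\psi(b_l)+\psi(b_l')}2 .$$
Taylor's theorem gives $|\gamma_l|=O\big((b_l-b_l')^2\big)$, so $\mathbb E\gamma_l^2=O(4^{-l})$ uniformly in $t$.

Choose $l$ independently with probability $2\cdot3^{-l}$, and set $\Psi=\psi(\beta_1)+3^l\gamma_l/2$. The expectations telescope to $\mathbb E\Psi=\psi(t)$. The second moment is $O\big(\sum_l(3/4)^l\big)=O(1)$, and the expected number of copies is $\sum_l2(2/3)^l=4$.

Finally, take two further copies $Y,Y'$ and return
$$Y^*=Y\,\mathbf 1\{|Y'|\le3\}\,\Psi .$$
Its mean is $\mu\,t\,\psi(t)$, which equals $\mu$ when $|\mu|\le1$. Its second moment is at most $(1+\mu^2)\,t\,\mathbb E\Psi^2=O(1)$. □
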